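# Online Knapsack and Truthful Matching under Arbitrary Packing Constraints: When Is a Large Market Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Left vertices of a bipartite graph arrive in uniformly random order and must be matched irrevocably, subject to packing constraints with a nonnegative matrix $A$. The market is large: no edge is worth more than $1/k$ of the optimum. Weights need not be small compared to capacities.

For every $A$ we determine the fraction of the optimum that an online algorithm must lose, in the worst case over capacities, up to a factor polylogarithmic in the instance size. It is $\sup_\gamma\gamma\min\{1,\sqrt{d_\gamma/k}\}$, where $d_\gamma$ is the largest number of right vertices whose dual prices can move independently by $\gamma$ inside $[0,1]$. The upper bound is attained by a deterministic mechanism that is truthful for private utilities. The mechanism knows $A$, $k$ and the instance size, and need not run in polynomial time.

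For families of matrices closed under rescaling of columns, the loss vanishes as $k\to\infty$, uniformly in the instance size, if and only if every $d_\gamma$ is finite. With $m$ constraints the worst-case loss is $\min\{1,\sqrt{m/k}\}$ up to a factor $O(\sqrt{\log(2mk)})$.

## I. Introduction

We study the following online problem. Left vertices arrive one at a time and reveal their utilities for the right vertices. Using a right vertex consumes a vector of resources, and the total consumption must stay within given capacities. One resource gives the online knapsack problem. One resource per right vertex gives bipartite matching with capacities. Other matrices describe job allocation with deadlines, or admission of connections under cut constraints.

Vaze [1] studied knapsack and budgeted matching with random arrival order and a *large market*, in which each edge has a small share of the optimal utility. With a further assumption on how the weights are ordered, that paper reports competitive ratios $2e$ and $24$. The large market assumption concerns utilities only, so it makes sense for any constraints. We ask how much it buys. For which constraints does it remove the cost of deciding online, how quickly, and does truthfulness cost anything more?

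We measure an algorithm by its *loss*, the fraction of the offline optimum that it fails to collect in expectation.

Without a large market, knapsack admits a constant ratio [2] but not the ratio $e$ [3], [4], while matching has optimal ratio $e$ [5]. Choosing $k$ secretaries has loss $\Theta(1/\sqrt k)$ [6]. Work on $m$ general constraints, following [7], mostly assumes that every capacity is at least $B$ times every weight. The optimal loss is then $\Theta(\sqrt{\log m/B})$, and a randomized truthful mechanism attains it [8], [10].

Less is known when only the utilities are small. If the optimum is $k$ times the largest utility, loss $\epsilon$ is obtained in [8] for $k=\Omega(m^2\epsilon^{-2}\log(n/\epsilon))$, with $n$ arrivals, and in [9] for $k=\Omega(m^3\epsilon^{-2}\log(m/\epsilon))$. We know of no earlier bound that is nearly tight for each constraint matrix.

The contributions are as follows.

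- For every matrix, the *price dimension* $d_\gamma$ determines the optimal loss, in the worst case over capacities, up to a factor $O(\log^7N)$, where $N$ bounds the instance size (Theorems 1 and 3). The upper bound is deterministic and truthful. The lower bound holds for all randomized algorithms.
- With $m$ constraints, $k=O(m\epsilon^{-2}\log(2m/\epsilon))$ suffices for loss $\epsilon$, for any number of arrivals (Theorem 2). For small $\epsilon$, $k=\Omega(m\epsilon^{-2})$ is necessary. In particular, the competitive ratio for the knapsack problem of [1] tends to $1$.
- For any family closed under rescaling of columns, the large market assumption alone gives vanishing loss exactly when all price dimensions are finite (Theorem 4).
- For $0/1$ matrices, matching is the only obstruction. Up to polylogarithmic factors, the loss is determined by the largest identity submatrix (Corollary 2).

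Our mechanisms solve integer programs, and we make no claim about running time. Truthfulness refers to private utilities, with the mechanism charging the left vertices. We do not treat the procurement model of [1], in which the budget limits payments.

The algorithm follows Kesselheim, Radke, Tönnis and Vöcking [10] in re-solving with proportional capacity, analyzing backwards in time, and charging VCG prices. Inflating weights is in the spirit of effective bandwidth [11]. The price dimension is a fat-shattering dimension [12], and learning theory was applied to online packing in [7], [9]. Setting aside a few columns so that the rows become simple comes from sparsification [13], [14] (see also [15]). In particular, Lemma 5 adapts the idea of Brakensiek and Guruswami [14] of superposing many sparse rows. The main new step is Lemma 6, which gives one inflation of the weights, fixed before any arrival, that protects all constraints and is cheap for every feasible solution.

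## II. Truthful Online Matching under Packing Constraints

Let $A\ne0$ be a nonnegative matrix with $m$ rows and columns $A_r$, indexed by a finite set $R$ of right vertices. Let $b\in\mathbb R_+^m$ be the capacity vector. Each of the $n$ left vertices $\ell\in L$ has a distinct name and utilities $v(\ell,r)\ge0$. The pairs of positive utility form the edge set $E\neq\emptyset$.

A *matching* gives each left vertex at most one edge. Its *load* $z\in\mathbb Z_+^R$ counts the edges at each right vertex, and it is *feasible* if $Az\le b$. Thus a right vertex may be reused unless the constraints forbid it. Let $\mathsf{OPT}$ be the largest utility of a feasible matching, and $v_{\max}$ the largest utility of an edge.

**Assumption 1.** $v_{\max}\le\mathsf{OPT}/k$, where $k\ge1$.

An instance has *size at most* $N\ge2$ if $n\le N$ and $\min\{|E|,m\}\le N$. Assumption 1 implies $k\le n\le N$. The algorithm knows $A,b,n,k,N$, and the left vertices arrive in uniformly random order. Its loss is $1-\mathbb E\{\mathsf{ALG}\}/\mathsf{OPT}$.

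A mechanism is *truthful* if, for every order and all reports of the others, a true report maximizes a left vertex's utility minus payment and makes it nonnegative.

Products of vectors are coordinatewise, and $\log$ has base 2. The letters $c,C$ denote positive absolute constants that may change between lines.

**Definition (price dimension).** A *price* is a vector $p=A^{\mathsf T}y$ with $y\ge0$. For $0<\gamma\le1$, let $d_\gamma$ be the largest $d$ for which there are $d$ right vertices and a cube
$$\prod_{i=1}^d[\theta_i,\theta_i+\gamma]\subseteq[0,1]^d$$
such that every point of the cube is the restriction of a price to these vertices. Put
$$\psi(k)=\sup_{0<\gamma\le1}\gamma\min\Big\{1,\sqrt{d_\gamma/k}\Big\},\qquad \Delta(\epsilon)=\sup_{\epsilon\le\gamma\le1}\gamma^2d_\gamma .$$

We have $1\le d_\gamma\le\operatorname{rank}A$, so $\psi(k)\ge k^{-1/2}$. Knapsack has $d_\gamma=1$, and the $m\times m$ identity has $d_\gamma=m$.

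In upper bounds we may assume $b>0$. A row of zero capacity can be deleted together with the columns that use it, and passing to a submatrix does not increase $d_\gamma$.

### The algorithm

The algorithm takes a slack $u\in(0,1/2)$ and a function $\sigma:R\to[0,1]$. Call $r$ *admissible* if $\sigma(r)\le1/2$, and give it the inflated column $\tilde A_r=A_r/(1-\sigma(r))$. Let $W(S,b')$ be the largest utility of a matching from $S\subseteq L$ to admissible vertices whose load satisfies $\tilde Az\le b'$. Let $L_t$ be the set of the first $t$ arrivals.

> **Algorithm 1: INFLATE.** When the $t$-th left vertex $\ell$ arrives:
>
> 1. Set $b_t=(1-2u)\frac tn b$.
> 2. Find a matching $\mathsf M_t$ attaining $W_t=W(L_t,b_t)$, breaking ties by a rule that ignores the arrival order. What $\ell$ receives in $\mathsf M_t$, possibly nothing, is its *tentative* choice.
> 3. Offer every admissible $r$ such that $\tilde A_r\le b_t$ and $A_r$ fits in the unused part of $b$. The charge for $r$ is $W(L_{t-1},b_t)-W(L_{t-1},b_t-\tilde A_r)$. Also offer to leave $\ell$ unmatched at no charge.
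> 4. Give $\ell$ an offer maximizing reported utility minus charge. Prefer the tentative choice in a tie, and next prefer leaving $\ell$ unmatched.

Its two ingredients are these:

- The tentative choices use at most the capacity on average.
- The inflation leaves room for their fluctuations, and takes this room from the right vertices that cause them.

**Lemma 1.** *INFLATE is truthful and always feasible. If the tentative choices together are feasible, they are exactly the choices made.*

*Proof.* The offers and charges do not depend on the report of $\ell$, and every offer fits. This gives the first sentence. By optimality of $\mathsf M_t$, the tentative choice maximizes $v(\ell,r)+W(L_{t-1},b_t-\tilde A_r)$, where staying unmatched has utility and column zero. So it is selected whenever it fits. Induction on $t$ finishes the proof. ∎

We need one notion of concentration. A *demand* is a pair $(Z,\nu)$ of random vectors in $\mathbb R_+^R$ such that
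$$\mathbb E\exp\big(\langle f,Z\rangle-\langle e^f-1,\nu\rangle\big)\le1\quad\text{for all }f\in\mathbb R^R. \tag{1}$$
We also require that $\|Z\|_1\le N$ always and, if $m>N$, that both vectors are supported in a fixed set of at most $N$ right vertices.

If $(Z,\nu)$ is a demand and $w\in[0,1]^R$ is fixed, then $(wZ,w\nu)$ is a demand, because $e^{wf}-1\le w(e^f-1)$.

**Lemma 2.** *Let $Z$ be the load of the tentative choices, $z_t$ the load of $\mathsf M_t$, and $\nu=\sum_tz_t/t$. Then $(Z,\nu)$ is a demand. If $Z$ is infeasible with probability at most $\delta$, then*
$$\mathbb E\{\mathsf{ALG}\}\ge\sum_{t=1}^n\mathbb E\min\Big\{\frac{W_t}t,\frac{\mathsf{OPT}}n\Big\}-\sqrt{2\delta}\,\mathsf{OPT}. \tag{2}$$

*Proof.* Condition on the arrivals after step $t$. This fixes $L_t$, $\mathsf M_t$ and all later tentative choices, and the $t$-th arrival is uniform in $L_t$. Its tentative choice $r_t$ therefore satisfies
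$$\mathbb E\,e^{f(r_t)}=1+\langle e^f-1,z_t/t\rangle\le\exp\langle e^f-1,z_t/t\rangle,$$
where $f=0$ for staying unmatched. Applying this successively for $t=1,\dots,n$ proves (1). The size conditions are immediate.

Let $V_t$ be the utility of the $t$-th tentative choice multiplied by $\min\{1,t\,\mathsf{OPT}/(nW_t)\}$, with $V_t=0$ if $W_t=0$. Its conditional mean is $\min\{W_t/t,\mathsf{OPT}/n\}$. For $V=\sum_tV_t$, expanding the square gives
$$\mathbb EV^2\le v_{\max}\mathsf{OPT}+\mathsf{OPT}^2\le2\,\mathsf{OPT}^2.$$
When $Z$ is feasible, $\mathsf{ALG}\ge V$ by Lemma 1. Cauchy–Schwarz bounds the contribution of the other event to $\mathbb EV$ by $\sqrt{2\delta}\,\mathsf{OPT}$. ∎

Call $\sigma$ a *$(b,u)$-surcharge of cost $\Gamma$* if it has the following properties.

- **(S1)** $\langle\sigma,z\rangle\le u\|z\|_1+\Gamma/u$ for every real $z\ge0$ with $Az\le b$.
- **(S2)** For every demand, $A((1-\sigma)Z)\le A\nu+ub$ with probability at least $1-1/k$.

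**Lemma 3.** *Let $\Gamma\ge1$ and $\sqrt{\Gamma/k}\le u<1/2$. Suppose $(b',u')$-surcharges of cost $\Gamma$ exist for all $b'>0$ and $u'\in[u,1]$. Then INFLATE, run with such a $(b,u)$-surcharge, has loss at most $34u$.*

*Proof.* First consider feasibility. Multiply the demand of Lemma 2 by $w=1/(2(1-\sigma))$ on admissible vertices and by zero elsewhere. Then (S2) gives
$$AZ\le\tilde A\nu+2ub\le b$$
with probability at least $1-1/k$. So (2) holds with $\delta=1/k\le u^2$.

Next fix $t$, and put $x=t/n$ and $u_t=u/\sqrt x$. We claim that
$$\mathbb E\min\{W_t,x\,\mathsf{OPT}\}\ge(1-16u_t)\,x\,\mathsf{OPT}. \tag{3}$$
We may assume $u_t<1/16$. Let $\sigma_t$ be an $(xb,u_t)$-surcharge. Define
$$q=(1-6u_t)(1-\sigma)(1-\sigma_t),\qquad w=\frac1{4(1-\sigma)(1-\sigma_t)}$$
where $\sigma,\sigma_t\le1/2$, and $q=w=0$ elsewhere.

Take an optimal matching, with load $z^*$. Keep each of its edges $(\ell,r)$ with $\ell\in L_t$ independently with probability $q(r)$. Let $Z'$ and $Y$ be the load and utility of the kept edges.

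The pair $(Z',xqz^*)$ is a demand. Indeed, $\mathbb Ee^{\langle f,Z'\rangle}$ is the average product of a $t$-subset of $n$ nonnegative numbers whose mean is $1+\langle e^f-1,qz^*\rangle/n$. By Maclaurin's inequality it is at most the $t$-th power of that mean, which gives (1).

Multiply this demand by $w$ and apply (S2) for $\sigma_t$. With probability at least $1-1/k$,
$$\tilde AZ'\le(1-6u_t)xb+4u_txb\le b_t,$$
and then $W_t\ge Y$.

Let $z'$ be the load of the optimal matching with each edge weighted by its utility divided by $v_{\max}$. Apply (S1) for $\sigma$ to $z'$, and for $\sigma_t$ to $xz'$. Since $\Gamma\le u^2k$, we obtain, summing over the optimal edges,
$$\sum v(\ell,r)\sigma(r)\le2u\,\mathsf{OPT},\qquad\sum v(\ell,r)\sigma_t(r)\le2u_t\,\mathsf{OPT}.$$
As $1-q\le6u_t+2\sigma+2\sigma_t$, it follows that
$$(1-14u_t)\,x\,\mathsf{OPT}\le\mathbb EY\le x\,\mathsf{OPT}.$$

The events of keeping different edges are pairwise nonpositively correlated. Hence $\operatorname{Var}Y\le xv_{\max}\mathsf{OPT}\le(u_tx\,\mathsf{OPT})^2$, and truncating $Y$ at $x\,\mathsf{OPT}$ lowers its mean by at most $u_tx\,\mathsf{OPT}$. The event $W_t<Y$ costs at most $x\,\mathsf{OPT}/k\le u_tx\,\mathsf{OPT}$ more. This proves (3).

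Finally, $\frac1n\sum_tu_t\le2u$, so (2) bounds the loss by $32u+\sqrt2\,u$. ∎

### Surcharges from the price dimension

The next three lemmas construct a surcharge. Their proofs are in the appendices.

A class $F$ of functions *$\gamma$-shatters* a set $S$ if there is $\theta:S\to\mathbb R$ such that, for every $S'\subseteq S$, some $f\in F$ has $f\ge\theta+\gamma$ on $S'$ and $f\le\theta$ on $S\setminus S'$. With independent uniform signs $\xi_j$, let
$$\rho(M)=\max_{r_1,\dots,r_M\in R}\frac1M\,\mathbb E\sup_{\text{prices }p}\sum_{j=1}^M\xi_j\min\{1,p(r_j)\},$$
where repetitions are allowed.

**Lemma 4.** *For $0<\epsilon\le1$, we have $\rho(M)\le C\big(\epsilon+\sqrt{\Delta(\epsilon)/M}\,\log^2(2M/\epsilon)\big)$.*

A *normalized row* is a row of $A$ divided by its capacity, or the zero vector. For $h>0$, the *layer* $F_h$ is the class of functions
$$f_{a,h}=\min\{1,(a/h-1)^+\}$$
as $a$ ranges over normalized rows. Write $z(B)=\sum_{r\in B}z(r)$.

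**Lemma 5.** *Suppose $\rho(M)<\gamma/32$ for all $M\ge M_0>0$. Let $z\ge0$ satisfy $Az\le b$, let $h>0$, and let $D\ge1$ be an integer. Then some set $B\subseteq R$ with $z(B)\le M_0/(Dh)$ meets every $D$-element set that is $(\gamma/2)$-shattered by $F_h$.*

**Lemma 6.** *There is an absolute constant $C_0\geq1$ with the following property. If $\epsilon\ge1/N$, $C_0\epsilon\le u\le1$ and $\Delta(\epsilon)\le N$, then every $b>0$ has a $(b,u)$-surcharge of cost $C\Delta(\epsilon)\log^{13}N$.*

**Theorem 1.** *For every $A$, $b$ and $\epsilon\in(0,1]$, there is a deterministic truthful mechanism whose loss, on instances of size at most $N$ satisfying Assumption 1, is at most*
$$C\Big(\epsilon+\sqrt{\Delta(\epsilon)/k}\,\log^7N\Big).$$
*In particular, loss $C\psi(k)\log^7N$ is attainable.*

*Proof.* We may assume $\epsilon\ge1/N$, because $\Delta$ is nonincreasing and $1/N\le\sqrt{\Delta(\epsilon)/k}$. Let $\Gamma\ge\Delta(\epsilon)$ be the cost in Lemma 6, and let $u=\max\{C_0\epsilon,\sqrt{\Gamma/k}\}$. If $u\ge1/34$, the claim is trivial. Otherwise $\Delta(\epsilon)\le k\le N$, and Lemmas 1, 3 and 6 apply.

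For the last statement we may assume $\psi(k)\le1/2$, and we take $\epsilon=2\psi(k)$. When $\gamma>\psi(k)$, the minimum in the definition of $\psi$ is less than 1, so $\gamma^2d_\gamma\le k\psi(k)^2$. Thus $\Delta(\epsilon)\le k\psi(k)^2$. ∎

When there are few rows, an explicit surcharge removes the dependence on $N$. Let
$$s(r)=\max_iA_{ir}/b_i$$
be the largest share of a resource that $r$ uses.

**Theorem 2.** *With $m$ constraints, under Assumption 1, a deterministic truthful mechanism has loss at most $34\sqrt{m\ln(3mk)/k}$, for all capacities and instance sizes.*

*Proof.* Given $b$ and $u$, set $\lambda=\ln(3mk)/u$ and $\sigma=\min\{1,\lambda s\}$. If $Az\le b$, then $\langle s,z\rangle\le m$. So (S1) holds with $\Gamma=m\ln(3mk)$.

For a normalized row $a$, put $f=\lambda a(1-\sigma)$. Since $y(1-y)\le\ln(1+y)$ for $y\ge0$, we have $e^f-1\le\lambda a$. By (1) and Markov's inequality,
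$$P\big(\langle a,(1-\sigma)Z-\nu\rangle>u\big)\le e^{-\lambda u}\le\frac1{mk}.$$
A union bound over the rows gives (S2). Apply Lemma 3 with $u=\sqrt{\Gamma/k}$; the claim is trivial if $u\ge1/2$. ∎

*Discussion:* The case $m=1$ gives loss $O(\sqrt{\log(2k)/k})$ for online knapsack, with no assumption relating weights to values. Theorem 1 is useful when $m$ is too large for Theorem 2. We show next that its dependence on $A$ is the right one.

## III. Lower Bound for Every Constraint Matrix

A cube of prices lets us embed $d$ nearly independent multiple-choice secretary problems. Each then loses the square root of its capacity, as in [6].

**Theorem 3.** *For every $A$, every $k\ge1$ and every randomized online algorithm, there are a capacity vector and an instance of size $O(k^{3/2})$, satisfying Assumption 1, on which the loss is at least $c\,\psi(k)$. Each left vertex in the instance has one edge.*

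*Proof.* Choose $\gamma$ attaining at least half the supremum defining $\psi(k)$. Then $\gamma\ge k^{-1/2}/2$. Let $d=\min\{d_\gamma,\lceil k\rceil\}$.

Take the upper half of each side of a cube of prices. This gives right vertices $r_1,\dots,r_d$ and numbers $y_i\in[\gamma/2,1-\gamma/2]$ such that every point of $\prod_i[y_i,y_i+\gamma/2]$ extends to a price. With $g_0$ a large absolute integer, put
$$Y=\sum_iy_i\le d,\qquad g=\max\big\{g_0,\lceil\sqrt{k/Y}\rceil\big\},\qquad b=g^2\sum_iA_{r_i}.$$
Create the following left vertices, each adjacent only to $r_i$:

- $2g^2$ *coin* vertices, each independently having low utility $y_i$ or high utility $y_i+\gamma/2$ with equal probability;
- $g$ *middle* vertices of utility $y_i+\gamma/4$.

Let $p_i$ be the $g^2$-th largest utility at $r_i$. The vector $(p_i)$ extends to a price, so every feasible load satisfies $\sum_ip_iz(r_i)\le g^2\sum_ip_i$. Write $v_\ell$ and $p_\ell$ for the utility and price of the edge of $\ell$. Every feasible matching then has utility at most
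$$g^2\sum_ip_i+\sum_{\ell\text{ matched}}(v_\ell-p_\ell). \tag{4}$$
Taking the best $g^2$ vertices at each $r_i$ is feasible and attains the largest possible value of (4). Hence
$$\mathsf{OPT}=g^2\sum_ip_i+\sum_\ell(v_\ell-p_\ell)^+,\qquad g^2Y\le\mathsf{OPT}\le2g^2Y.$$
Assumption 1 holds because $v_{\max}\le1$ and $g^2Y\ge k$.

Call a middle vertex at $r_i$ a *mistake* if it is matched while $p_i$ is high, or unmatched while $p_i$ is low. By (4), $\mathsf{OPT}-\mathsf{ALG}$ is at least $\gamma/4$ times the number of mistakes. If $H_i$ counts the high coins at $r_i$, then $p_i$ is high when $H_i\ge g^2$, and low when $H_i\le g^2-2g$.

Fix a middle vertex at $r_i$. With probability at least $1/2$, at least $g^2$ of the coins at $r_i$ arrive after it. Condition on any such order.

By Chebyshev's inequality, with probability at least $3/4$ the number of earlier high coins at $r_i$ is within $g$ of its mean. The later coins are independent of the past and of the decision on this vertex. By the central limit theorem and the choice of $g_0$, their number of highs exceeds its mean by at least $3g$ with probability at least $c$. By symmetry, it falls short by at least $3g$ with the same probability.

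Either decision is therefore a mistake with constant probability, and $\mathbb E\{\mathsf{OPT}-\mathsf{ALG}\}\ge c\gamma dg$. For some outcome of the coins, the loss is at least
$$\frac{c\gamma d}{gY}\ge c\gamma\min\Big\{\frac dY,\frac d{\sqrt{kY}}\Big\}\ge c\gamma\min\Big\{1,\sqrt{d/k}\Big\}\ge c\,\psi(k).$$
Finally, $n=|E|=O(dg^2)=O(d+k/\gamma)=O(k^{3/2})$. ∎

**Corollary 1.** *Let $N\ge Ck^{3/2}$. The optimal worst-case loss over all capacities and all instances of size at most $N$ satisfying Assumption 1 lies between $c\,\psi(k)$ and $C\psi(k)\log^7N$. This holds both for randomized algorithms and for deterministic truthful mechanisms.*

## IV. Markets of Unbounded Size

The large market assumption of [1] lets $k\to\infty$ with no restriction on the number of arrivals. The factor $\log^7N$ leaves this regime open. We settle it for families that, like knapsack, allow arbitrary weights.

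Let $\mathcal A$ be a family of finite nonnegative matrices, and let $d_\gamma(\mathcal A)$ be the supremum of $d_\gamma$ over its members.

**Theorem 4.** *Suppose $\mathcal A$ is closed under multiplying columns by positive numbers.*

1. *If $d_\gamma(\mathcal A)<\infty$ for every $\gamma$, then for every $\epsilon>0$ there is $k_0$ such that a deterministic truthful mechanism has loss at most $\epsilon$ whenever $A\in\mathcal A$ and Assumption 1 holds with $k\ge k_0$. Here $k_0$ depends only on $\mathcal A$ and $\epsilon$.*
2. *If $d_\gamma(\mathcal A)=\infty$ for some $\gamma$, then for every $k$, every online algorithm has loss at least $c\gamma$ on some instance with $A\in\mathcal A$ satisfying Assumption 1.*

Part 2 follows from Theorem 3. For part 1, let $\rho(M)$ now denote its supremum over $\mathcal A$. Lemma 4 shows that $\rho(M)\to0$.

The first part of the next lemma is a bound on total sensitivity, in the sense of [16]. The proof is in Appendix D.

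**Lemma 7.** *Under the hypotheses of part 1, there is $K=K(\mathcal A)$ such that the following hold for all $A\in\mathcal A$ and $b>0$.*

1. *If $z\ge0$ and $Az\le b$, then $\langle s,z\rangle\le K$.*
2. *If $Z_1,\dots,Z_T\ge0$ are independent random vectors with $\mathbb E\langle s,Z_j\rangle^2\le\omega^2$, then, maximizing over normalized rows,*
$$\mathbb E\max_a\Big\langle a,\sum_j(Z_j-\mathbb EZ_j)\Big\rangle\le3\omega T\sqrt{\rho(T)}.$$

*Proof of Theorem 4, part 1.* Fix $\alpha\in(0,1/8)$. Choose $T$ with $9K\sqrt{\rho(T)}\le\alpha^3$, and put $\kappa=\alpha K/T^2$. We take $k$ large in terms of $\alpha$ and $T$.

Divide the arrival positions into $T$ consecutive blocks, each of size at most $2n/T$. Run INFLATE with $u=\alpha/2$, with $\sigma(r)=0$ if $s(r)\le\kappa$ and $\sigma(r)=1$ otherwise.

Make one change: $t$ and $L_t$ now refer to arrivals in the current block only. The formula $b_t=(1-\alpha)\frac tnb$ is unchanged, and all blocks share the true capacity $b$. Lemma 1 still holds. So does (2), summed over all steps, by the same proof after conditioning on the set of vertices in each block.

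*Feasibility.* Given these sets, the tentative loads $Z_1,\dots,Z_T$ of the blocks are independent, and $A\sum_j\mathbb EZ_j\le(1-\alpha)b$.

Each tentative choice has $s\le\kappa$. Given the later arrivals, its expected $s$ is at most $K/n$, by Lemma 7. Expanding the square gives
$$\mathbb E\langle s,Z_j\rangle^2\le\frac{2\kappa K}T+\Big(\frac{2K}T\Big)^2\le\Big(\frac{3K}T\Big)^2.$$
By Lemma 7 and Markov's inequality, the total tentative load is infeasible with probability at most $\alpha^3/\alpha=\alpha^2$.

*Utility.* An optimal matching has at most $K/\kappa$ edges with $s>\kappa$. Delete them. For large $k$, utility at least $(1-\alpha)\mathsf{OPT}$ remains. Split the remaining edges greedily into $T$ groups, each with total $s$ at most $K/T+\kappa\le2K/T$.

Fix a step with $x=t/n\ge\alpha/T$. Let $U$ contain each left vertex independently with probability $(1-2\alpha)x$. Couple $U$ with the uniform $t$-set $L_t$ so that $U\subseteq L_t$ whenever $|U|\le t$. Keep the remaining optimal edges whose left vertex is in $U$.

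The kept loads of the $T$ groups are independent. Since $\kappa\le xK/T$, they satisfy Lemma 7 with $\omega=3xK/T$. The kept edges therefore fit in $(1-\alpha)xb$ with probability at least $1-\alpha^2$.

Their utility has mean at least $(1-3\alpha)x\,\mathsf{OPT}$ and variance at most $x\,\mathsf{OPT}^2/k$. By Chebyshev's inequality, it is below $(1-4\alpha)x\,\mathsf{OPT}$ with probability at most $T/(\alpha^3k)$. The event $|U|>t$ obeys the same bound, because $n\ge k$.

For large $k$, it follows that $W_t\ge(1-4\alpha)x\,\mathsf{OPT}$ with probability at least $1-\alpha$. This step thus contributes at least $(1-5\alpha)\mathsf{OPT}/n$ to (2). At most $\alpha n$ steps have $t<\alpha n/T$. The loss is therefore at most $6\alpha+\sqrt2\,\alpha\le8\alpha$. ∎

*Discussion:* Restarting makes the blocks independent, which removes the dependence on the instance size. It gives a slower rate than Theorem 1.

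## V. Examples

Published sparsification theorems bound the price dimension. An *$\epsilon$-sparsifier* of a set $S$ of columns is a vector $w\ge0$ supported in $S$ with
$$(1-\epsilon)A\mathbf 1_S\le Aw\le(1+\epsilon)A\mathbf 1_S.$$

**Lemma 8.** *Suppose that, for all $\epsilon\in(0,1)$, every set of at most $\lceil k\rceil$ columns has an $\epsilon$-sparsifier with at most $J/\epsilon^2$ nonzero entries. Then $\psi(k)\le\sqrt{50J/k}$.*

*Proof.* Let $S$ be a set of $d=\min\{d_\gamma,\lceil k\rceil\}$ columns carrying a cube $\theta+[0,\gamma]^d$. Let $w$ be a $(\gamma/5)$-sparsifier of $S$ as in the hypothesis.

The points $\theta$ and $\theta+\gamma\mathbf 1_{\{w=0\}}$ of the cube have the same inner product with $w$. Each extends to a price, so this inner product is within $\gamma d/5$ of each point's coordinate sum. Thus $w$ vanishes on at most $2d/5$ columns of $S$. This gives $d/2\le25J/\gamma^2$, as required. ∎

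For a $0/1$ matrix, let $\mu$ be the order of its largest identity submatrix, up to permuting rows and columns. Theorem 1.1 of [14] states that any $d$ columns have an $\epsilon$-sparsifier with $O(\mu\log^6(2d)/\epsilon^2)$ nonzero entries. Also $d_1\ge\mu$. Lemma 8 and Corollary 1 give the following.

**Corollary 2.** *For a $0/1$ matrix, the optimal loss in Corollary 1 lies between $c\min\{1,\sqrt{\mu/k}\}$ and $C\sqrt{\mu/k}\,\log^{10}N$.*

**Example 1 (cut constraints).** In a network with $q$ nodes, let the right vertices be connections between pairs of nodes, with arbitrary positive rates and every pair available. Impose a capacity on every cut. There are exponentially many rows.

Every weighted graph on $q$ nodes has a cut sparsifier with $O(q/\epsilon^2)$ edges [17]. A star and the singleton cuts of its leaves show that $d_1\ge q-1$. Hence $\psi(k)=\Theta(\min\{1,\sqrt{q/k}\})$.

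**Example 2 (deadlines).** Let row $i$ bound the total size of accepted jobs with deadline at most $i$. For unit jobs the matrix is triangular and $\mu=1$. The loss is then $k^{-1/2}$ up to polylogarithmic factors, however many deadlines there are.

With arbitrary job sizes the answer changes. The price per unit of size can be any nonnegative nonincreasing function of the deadline. Jobs of size $4^j$ and deadline $j$, for $j\le d$, can therefore have any price vector in $[1/2,1]^d$. So $d_{1/2}$ is unbounded, and a constant loss remains however large the market is.

## VI. Conclusions

The price dimension determines what the large market assumption is worth for online packing. It gives the worst-case loss for each matrix up to polylogarithmic factors, and requiring determinism and truthfulness costs no more than those factors. For families with arbitrary weights, it decides exactly when the loss vanishes.

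We do not know whether $\log N$ in Theorem 1 can be replaced by $\log k$, or whether Theorem 4 holds without closure under rescaling. Efficient implementation is also open.

## Appendix A: Proof of Lemma 4

We use the following covering theorem of Alon, Ben-David, Cesa-Bianchi and Haussler [18]; see also [19, Theorem 12.8].

**Covering theorem.** *Let $F$ be a class of $[0,1]$-valued functions on at most $M$ points that $(\gamma/2)$-shatters no set of more than $d$ points, where $d\ge1$ and $0<\gamma\le1$. Then $F$ has a $\gamma$-net in the supremum norm of size at most $\exp(Cd\log^2(2M/\gamma))$.*

Suppose the functions $\min\{1,p\}$ $\gamma$-shatter $S$ with levels $\theta$. Then $0\le\theta\le1-\gamma$, and the untruncated prices shatter $S$ with the same levels.

The convex hull of these finitely many prices, restricted to $S$, contains $\theta+[0,\gamma]^S$. Otherwise some linear functional $w$ would be larger at a point of the cube than at all of them. This fails for the price that is high exactly where $w>0$. Hence $|S|\le d_\gamma$.

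The rest is the standard chaining argument. Assume $\epsilon\le1/2$ and fix $r_1,\dots,r_M$. For each power of two $\gamma\in[2\epsilon,1]$, take a $\gamma$-net of the truncated prices on these points. Write each function as a telescoping sum of its approximations, starting from zero, plus a remainder of norm at most $4\epsilon$.

The differences at scale $\gamma$ have norm at most $3\gamma$. There are at most $\exp(Cd_{\gamma/2}\log^2(2M/\epsilon))$ of them. By the maximal inequality for sums of random signs, their expected largest correlation with $\xi$ is at most
$$C\gamma\sqrt{Md_{\gamma/2}}\,\log(2M/\epsilon)\le C\sqrt{M\Delta(\epsilon)}\,\log(2M/\epsilon).$$
Sum over the at most $\log(2/\epsilon)$ scales, add $4\epsilon M$, and divide by $M$. ∎

## Appendix B: Proof of Lemma 5

Give weights $w_S\ge0$ to the shattered $D$-sets, subject to $\sum_{S\ni r}w_S\le z(r)$ for every $r$, so as to maximize $\bar w=\sum_Sw_S$. Let $B$ be the set of vertices whose constraint is tight. By maximality, $B$ meets every shattered $D$-set. Also $z(B)\le D\bar w$.

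Put $g=\lceil M_0/D\rceil$. It suffices to show that $D\bar w\le(g-1)/h$. Suppose not.

Draw $S_1,\dots,S_g$ independently with probabilities $w_S/\bar w$. Give each of their $gD$ positions an independent uniform sign. For each $j$, choose a normalized row $a_j$ whose layer function realizes the signs on $S_j$, using only $S_j$ and those signs.

Each position $r\in S_j$ then has a level $\theta\in[1,2-\gamma/2]$, not depending on the signs, such that
$$a_j(r)/h\ge\theta+\gamma/2\ \text{ for sign }+,\qquad a_j(r)/h\le\theta\ \text{ for sign }-.$$

Consider the price $p=\frac1{4h}\sum_ja_j$. At position $r\in S_j$, the other rows contribute the interference $I=\sum_{i\ne j}a_i(r)/h$.

For $i\ne j$, the row $a_i$ is independent of $S_j$, and $P(r\in S_j)\le z(r)/\bar w$. Therefore
$$\mathbb E\sum_{r\in S_j}a_i(r)\le\mathbb E\langle a_i,z\rangle/\bar w\le1/\bar w.$$
At a uniformly random position, $\mathbb EI\le(g-1)/(hD\bar w)\le1$. So $I\le2$ with probability at least $1/2$.

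Condition on the sets and on the signs of the groups other than $j$. This fixes $I$. The sign $\xi$ at the position satisfies
$$\mathbb E\big[\xi\min\{1,p(r)\}\big]\ge\frac12\Big(\min\Big\{1,\frac{\theta+\gamma/2+I}4\Big\}-\min\Big\{1,\frac{\theta+I}4\Big\}\Big).$$
The right side is always nonnegative, and it equals $\gamma/16$ when $I\le2$. Averaging gives $\rho(gD)\ge\gamma/32$. This is a contradiction, since $gD\ge M_0$. ∎

## Appendix C: Proof of Lemma 6

Write $\Lambda=\log N$ and $\Delta=\Delta(\epsilon)$. Zero columns can be given $\sigma=0$ and ignored. Then $Q=\{z\ge0:Az\le b\}$ is compact.

**Step 1: reduction to one load.** For a demand $(Z,\nu)$, let
$$X_\sigma=\max_a\big(\langle a,(1-\sigma)Z-\nu\rangle-u/2\big)^+,$$
where $a$ ranges over normalized rows. Call $\sigma\in[0,1]^R$ *safe* if $\mathbb EX_\sigma\le u/(2N)$ for every demand. By Markov's inequality and $k\le N$, a safe $\sigma$ satisfies (S2).

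The safe functions form a compact convex set containing the constant 1. The expression $\langle\sigma,z\rangle-u\|z\|_1$ is affine in each of $\sigma$ and $z\in Q$. By the minimax theorem, it suffices to find, for each fixed $z\in Q$, a safe $\sigma$ satisfying (S1) for that $z$.

**Step 2: construction.** We use three ranges of powers of two, each ending at 1 and having $O(\Lambda)$ members.

- *Margins* $\gamma$ start at $\gamma_0\in(u/16,u/8]$. Let $G$ be their number.
- *Heights* $h$ start at $h_0\in(u/(8N),u/(4N)]$.
- *Rates* $\tau$ start at $\tau_0\in(u/(48G),u/(24G)]$.

For large $C_0$, Lemma 4 shows that Lemma 5 applies at every margin with $M_0=C\Delta\Lambda^4/\gamma^2$. Here we use $\gamma\ge C_0\epsilon/16$, $\Delta\le N$ and $\epsilon\ge1/N$.

Let $\eta=c_1u/\Lambda^5$, with $c_1<1$ a small constant fixed below. For each triple $(\tau,h,\gamma)$, put
$$y=\frac{\tau\eta}{\gamma^2h},\qquad D=\lfloor y\rfloor+1.$$
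Lemma 5 gives a set of $z$-weight at most $M_0/(Dh)\le C\Delta\Lambda^4/(\tau\eta)$. Let $B_\tau$ be the union of these sets over $h$ and $\gamma$. Then
$$z(B_\tau)\le\frac{C\Delta\Lambda^6}{\tau\eta}. \tag{5}$$

Let the *zone* $R_\tau$ consist of the vertices $r$ for which $\tau$ is the smallest rate with $r\notin B_\tau$. Set
$$\sigma=\min\{1,\ u/2+12G\tau\}\quad\text{on }R_\tau,$$
and $\sigma=1$ on vertices in no zone.

On $R_{\tau_0}$ we have $\sigma\le u$. Every other zone satisfies $R_\tau\subseteq B_{\tau/2}$, and vertices in no zone lie in $B_1$. By (5),
$$\langle\sigma,z\rangle-u\|z\|_1\le z(B_1)+\sum_{\tau>\tau_0}12G\tau\,z(B_{\tau/2})\le\frac{C\Delta\Lambda^8}\eta\le\frac{C\Delta\Lambda^{13}}u.$$
This is (S1). It remains to prove safety.

**Step 3: approximating the rows.** For $h=\gamma=1$ we have $D=1$. A vertex where some normalized row is at least 2 is a shattered singleton of $F_1$, so it lies in every $B_\tau$. Thus all normalized rows are at most 2 on the zones, and there
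$$a-h_0\le\sum_hhf_{a,h}\le a,\qquad\sum_hh\,\mathbf 1_{\{a>h\}}\le2a. \tag{6}$$

Fix a demand. If $m>N$, restrict all functions to its fixed support of at most $N$ vertices. Fix a zone $R_\tau$, and put $\gamma_\tau=\max\{\gamma_0,\tau\}$.

For a height $h$ and a margin $\gamma\ge\gamma_\tau$, no $D$-set in this zone is $(\gamma/2)$-shattered by $F_h$. We can therefore assign each $f\in F_h$ an approximation $f^\gamma$ on the zone such that
$$0\le f^\gamma\le f\le f^\gamma+2\gamma,$$
using at most $\exp(Cy\Lambda^2)$ different functions. There are three cases.

- If $y<1$, then $D=1$. Since $0\in F_h$, every $f$ is below $\gamma/2$ on the zone, and we take $f^\gamma=0$.
- If $y\ge1$ and $m\le N$, take $f^\gamma=f$.
- If $y\ge1$ and $m>N$, take a $\gamma$-net from the covering theorem and replace each member $f'$ by $(f'-\gamma)^+$.

Define the approximation at margin 2 to be zero. Call
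$$\phi=h\big(f_{a,h}^\gamma-f_{a,h}^{2\gamma}\big),$$
extended by zero outside the zone, a *link*. It satisfies $|\phi|\le4\gamma h\,\mathbf 1_{\{a>h\}}$. For a given triple, all links vanish if $y<1$. Otherwise there are at most $\exp(Cy\Lambda^2)$ of them.

**Step 4: concentration.** Let $\lambda=\tau/(4\gamma^2h)$, so that $|\lambda\phi|\le\tau/\gamma\le1$. Apply (1) to $\lambda\phi$, using $e^x-1\le x+x^2$ for $|x|\le1$. For every $H>0$,
$$P\big(\langle\phi,Z-\nu\rangle>\lambda\langle\phi^2,\nu\rangle+H/\lambda\big)\le e^{-H}.$$

Take $H=C'y\Lambda^2$ with $C'$ a large constant, so that $H/\lambda=4C'\eta\Lambda^2$. Take a union bound over the links of all triples with $y\ge1$. With probability at least $1-N^{-5}$, every link of every row satisfies
$$\langle\phi,Z-\nu\rangle\le4\tau\big\langle h\mathbf 1_{\{a>h\}},\nu\big\rangle_\tau+C\eta\Lambda^2, \tag{7}$$
where the subscript restricts the inner product to $R_\tau$.

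Sum the links of a row over all heights and all margins $\gamma\ge\gamma_\tau$. The result is $\bar a=\sum_hhf_{a,h}^{\gamma_\tau}$. By (6), on the zone,
$$(1-4\gamma_\tau)a-h_0\le\bar a\le a.$$
Summing (7) therefore gives
$$(1-4\gamma_\tau)\langle a,Z\rangle_\tau\le(1+8G\tau)\langle a,\nu\rangle_\tau+h_0Z(R_\tau)+C\eta\Lambda^4.$$

Divide by $1+8G\tau$ and use $4\gamma_\tau+8G\tau\le u/2+12G\tau$. We obtain
$$\langle a,(1-\sigma)Z\rangle_\tau\le\langle a,\nu\rangle_\tau+h_0Z(R_\tau)+C\eta\Lambda^4,$$
which is also trivially true if $\sigma=1$ on the zone.

Summed over the zones, the additive error is at most $h_0N+C\eta\Lambda^5$. This is at most $u/2$ when $c_1$ is small. Hence $X_\sigma=0$ with probability at least $1-N^{-5}$.

In every outcome $X_\sigma\le2N$, since the rows are at most 2 wherever $\sigma<1$. Thus $\mathbb EX_\sigma\le2N^{-4}\le u/(2N)$, and $\sigma$ is safe. ∎

## Appendix D: Proof of Lemma 7

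Ignore zero columns. Divide column $r$ by $s(r)$ to obtain a matrix $\hat A$ in the family. Its normalized rows are $\hat a=a/s$. They take values in $[0,1]$, and at every column one of them equals 1.

For part 1, choose $M_0$ such that $\rho(M)<1/32$ for all $M\ge M_0$. The vector $sz$ satisfies $\hat A(sz)\le b$. Apply Lemma 5 to $\hat A$ with $\gamma=1$, $h=1/2$ and $D=1$. Every singleton is shattered, so $B$ contains every column. Hence $\langle s,z\rangle\le2M_0$, and we take $K=2M_0$.

For part 2, let $\beta=\omega/\sqrt{\rho(T)}$ and $Z_j'=Z_j\mathbf 1_{\{\langle s,Z_j\rangle\le\beta\}}$. Since $0\le a\le s$ and $\mathbb EZ'_j\le\mathbb EZ_j$, the expected maximum for the $Z_j$ exceeds that for the $Z'_j$ by at most
$$\sum_j\mathbb E\langle s,Z_j-Z'_j\rangle\le T\omega^2/\beta.$$
By symmetrization, the expected maximum for the $Z'_j$ is at most $2\,\mathbb E\max_a\sum_j\xi_j\langle a,Z'_j\rangle$.

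Condition on the $Z'_j$. The map $a\mapsto\langle a,Z'_j\rangle/\beta$ is a convex combination of the evaluations $a\mapsto\hat a(r)$ and the zero map. Each $\hat a$ is a price of $\hat A$ bounded by 1, and omitting terms does not increase an expected supremum of signed sums. Jensen's inequality therefore bounds the symmetrized expression by $2\beta T\rho(T)$.

The total is $T\omega^2/\beta+2\beta T\rho(T)=3\omega T\sqrt{\rho(T)}$. ∎
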